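# A short proof of the oracle inequality for penalized drift estimation in a one-dimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a one-dimensional diffusion, started at a fixed point and observed on $[0,t]$. Its coefficients are locally Lipschitz, of at most linear growth, and satisfy $0<\sigma_0^2\le\sigma^2\le\sigma_1^2$ and $ub(u)\le-\gamma$ for large $|u|$. For $2\gamma>31\sigma_1^2$, Löcherbach, Loukianova and Loukianov proved a non-asymptotic oracle inequality for a penalized estimator of the drift $b$ on $[0,1]$. We give a short proof which uses only textbook stochastic calculus. It needs only $2\gamma>5\sigma_1^2$. It applies to any family of linear models that has a largest member, of dimension at most $t$, and whose dimensions $D_m$ keep $\sum_m e^{-D_m}$ bounded.

*Key words:* diffusion process, adaptive estimation, model selection, local time, method of mixtures.

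## 1 Introduction

Consider the solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x, \tag{1.1}$$

driven by a real Brownian motion $W$. One path is observed up to time $t$, and the drift $b$ is to be recovered on $K=[0,1]$. Löcherbach, Loukianova and Loukianov (2009), cited below as LLL, minimize a least squares contrast over several finite-dimensional spaces and choose among them by penalization. Their main result, Theorem 4.1, bounds the risk by a multiple of the best sum of squared bias and penalty, plus a remainder of order $1/t$. The process is positive recurrent, but it need not be stationary or exponentially mixing.

The estimator is the continuous-time version of that of Comte et al. (2007), and its analysis has two difficult points. The first is to compare the empirical norm with a deterministic one. LLL control the Gram matrix entry by entry in a localized basis. For this they use a deviation inequality which a companion paper, Löcherbach et al. (2011), derives from regeneration and moments of hitting times. Later work on repeated paths, such as Comte and Marie (2022), uses matrix deviation inequalities at this stage. The second point is to bound a stochastic integral uniformly over the unit ball of a model. LLL do this by the metric entropy and chaining argument of Baraud et al. (2001).

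We keep the usual reduction to these two points and treat each of them directly.

Firstly, we compare the occupation density of the path with the invariant density. A fourth moment bound, read off from the Itô–Tanaka formula, makes the two norms equivalent on the whole of $L^2(K)$ with high probability. No regeneration and no Gram matrix are involved. The comparison also applies to the approximation error, so the bias needs no separate estimate.

Secondly, the supremum of a linear form over a Euclidean ball is the length of a vector. One Gaussian integration of the exponential supermartingale bounds this length.

The assumptions become weaker as a by-product. The condition $2\gamma>31\sigma_1^2$ is replaced by $2\gamma>5\sigma_1^2$. The conditions of LLL on sup-norms, on localized bases and on the number of models are dropped, and the constant in the penalty is explicit. Unlike regeneration, the method is confined to dimension one.

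Both devices are known. The martingale representation of the local time density estimator can be found in Kutoyants (2004). Uniform convergence of this estimator was studied by van Zanten (2000). For stationary diffusions, Aeckerle-Willems and Strauch (2018) obtain sup-norm moment bounds by generic chaining, and they also bound stochastic integrals through local time. In Bayesian drift estimation, local time is used to handle the empirical norm by van der Meulen et al. (2006) and Pokern et al. (2013). The Gaussian integration is the method of mixtures, see de la Peña et al. (2004), in the form used by Hsu et al. (2012). Our contribution is to combine elementary versions of these ideas into a proof of the theorem of LLL. None of the results of these papers is assumed.

Section 2 lists the assumptions. Section 3 states the theorem and deduces it from three estimates, which are proved in sections 4, 5 and 6.

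## 2 Model assumptions

**Assumption 2.1**

1. The functions $b$ and $\sigma$ are locally Lipschitz, and $b$ grows at most linearly.
2. We have $0<\sigma_0^2\le\sigma^2(u)\le\sigma_1^2<\infty$ for all $u$.
3. For some $M_0\ge1$ and $b_0>0$, we have $|b|\le b_0$ on $[-M_0,M_0]$.
4. For some $\gamma$ with $2\gamma>5\sigma_1^2$, we have $ub(u)\le-\gamma$ whenever $|u|>M_0$.

Fix $t\ge1$. The models form a finite family $(S_m)_{m\in\mathcal M_t}$ of linear subspaces of $L^2(K,dx)$, of dimensions $D_m$. Functions on $K$ are extended by zero.

**Assumption 2.2**

1. One member $S_t$ of the family contains all the others, and its dimension satisfies $D_t\le t$.
2. We have $\sum_{m\in\mathcal M_t}e^{-D_m}\le\Sigma$, where $\Sigma$ does not depend on $t$.

Both assumptions follow from the assumptions with the same numbers in LLL. The letter $C$ denotes positive constants which depend only on $M_0,b_0,\gamma,\sigma_0,\sigma_1,\Sigma$ and an upper bound for $|x|$.

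The invariant probability is $\mu(du)=p(u)\,du$, where

$$p=\frac{2q}{\sigma^2},\qquad q(u)=c\,\exp\Big(\int_0^u\frac{2b(v)}{\sigma^2(v)}\,dv\Big),\qquad\text{so that } q'=bp. \tag{2.2}$$

For $v>M_0$ we have $(\log q)'(v)\le-2/v$. Hence $q(v)\le q(u)u^2/v^2$ for $v\ge u\ge M_0$, and likewise on the negative axis. Thus $c$ can indeed be chosen so that $\int p=1$, and the distribution function $F$ of $\mu$ satisfies

$$1-F(u)\le 2\sigma_0^{-2}\,u\,q(u),\qquad F(-u)\le2\sigma_0^{-2}\,u\,q(-u)\qquad(u\ge M_0). \tag{2.3}$$

We shall also use the bounds

$$q\ge 1/C\ \text{ on }[-M_0,M_0],\qquad p\le\kappa_0:=\frac{\sigma_1^2+2b_0}{\sigma_0^2}\ \text{ on }K. \tag{2.4}$$

For the first, take maxima and minima over $[-M_0,M_0]$. Then (2.3) gives $1=\int p\le C\max q$, and $|(\log q)'|\le2b_0/\sigma_0^2$ gives $\max q\le C\min q$. For the second, $p\le1$ at some point of $K$, and there $q\le\sigma_1^2/2$. Since $\int_K|q'|\le b_0$, we get $q\le\sigma_1^2/2+b_0$ on all of $K$.

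### 2.1 Examples of models

Any strictly increasing sequence of nonzero spaces of dimension at most $t$ satisfies assumption 2.2 with $\Sigma=1$. Dyadic piecewise polynomials of a fixed degree are one example. Trigonometric polynomials, which the localization condition of LLL excludes, are another.

## 3 Adaptive drift estimation

Put $b_K=b1_K$. For $h\in L^2(K,dx)$, write

$$\|h\|^2=\int_Kh^2\,dx,\qquad\|h\|_\mu^2=\int_Kh^2\,d\mu,\qquad\|h\|_t^2=\frac1t\int_0^th^2(X_s)\,ds.$$

The last quantity is finite by (4.12) below. Let

$$\nu_t(h)=\frac1t\int_0^th(X_s)\sigma(X_s)\,dW_s .$$

The contrast is

$$\gamma_t(h):=\|h\|_t^2-\frac2t\int_0^th(X_s)\,dX_s=\|h-b_K\|_t^2-\|b_K\|_t^2-2\nu_t(h). \tag{3.5}$$

On $S_t$, stochastic integrals are defined on a basis and extended linearly. They can therefore be evaluated at random elements of $S_t$.

The estimator is that of LLL. On the event

$$A_t=\{\|h\|_t^2\ge t^{-1/2}\|h\|^2\ \text{ for all }h\in S_t\},$$

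let $\hat b_m$ be the minimizer of $\gamma_t$ over $S_m$. Let $\hat m$ minimize $\gamma_t(\hat b_m)+\mathrm{pen}(m)$, where the penalty is deterministic and ties are broken by a fixed ordering. Put $\hat b=\hat b_{\hat m}$ on $A_t$ and $\hat b=0$ on $A_t^c$.

**Theorem 3.1** *Grant assumptions 2.1 and 2.2, let $t\ge1$, and suppose that*

$$\mathrm{pen}(m)\ge84\,\sigma_1^2\,\frac{D_m}t\qquad\text{for all }m\in\mathcal M_t .$$

*Then*

$$E_x\|\hat b-b_K\|_t^2\le3\inf_{m\in\mathcal M_t}\Big(\inf_{f\in S_m}\|f-b_K\|_\mu^2+\mathrm{pen}(m)\Big)+\frac Ct. \tag{3.6}$$

*In particular, if $b_m$ is the $L^2(K,dx)$-projection of $b_K$ onto $S_m$, then*

$$E_x\|\hat b-b_K\|_t^2\le3\kappa_0\inf_{m\in\mathcal M_t}\big(\|b_m-b_K\|^2+\mathrm{pen}(m)\big)+\frac Ct. \tag{3.7}$$

**Remark 3.2** Theorem 4.1 of LLL asserts (3.7) for $t$ beyond a threshold $t_0\ge4$, with an unspecified universal constant in place of $84$, and with

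$$\kappa(t)=\frac2{\sigma_0^2}\Big(\frac2t+\frac{2\sigma_1}{\sqrt t}+2b_0+\frac{\sigma_1^2}2\Big)$$

in place of $\kappa_0$. Since $\kappa_0\le\kappa(t)$, theorem 3.1 contains that result, including its uniformity over the class of drifts.

**Proof** Inequality (3.7) follows from (3.6), because $p\le\kappa_0$ on $K$ and $\kappa_0\ge1$. To prove (3.6), let $\Omega_t$ be the event that $A_t$ occurs and

$$\tfrac12\|h\|_\mu^2\le\|h\|_t^2\le\tfrac32\|h\|_\mu^2\qquad\text{for all }h\in L^2(K,dx). \tag{3.8}$$

Write $\|\cdot\|_{L^r}$ for the norm of $L^r(P_x)$. Propositions 4.1 and 5.1 will show that

$$\|\nu_t(h)\|_{L^8}\le Ct^{-1/2}\|h\|\quad\text{for }h\in L^2(K,dx),\qquad P_x(\Omega_t^c)\le Ct^{-2}. \tag{3.9}$$

The third estimate is proved in section 6.

**Proposition 3.3** *Under the assumptions of theorem 3.1, let $V$ be a subspace of $S_t$ of dimension $d$, and put $G(V)=\sup\{\nu_t(h):h\in V,\ \|h\|_\mu\le1\}$. Then*

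$$E_x\Big[1_{\Omega_t}\Big(G(V)^2-\frac{7\sigma_1^2d}t\Big)_+\Big]\le\frac{4\sigma_1^2}t\,e^{-d}.$$

*The risk on $\Omega_t$.* Fix $m$ and $f\in S_m$. Put $V_n=S_m+S_n$ and

$$U=\sum_{n\in\mathcal M_t}\Big(G(V_n)^2-\frac{7\sigma_1^2\dim V_n}t\Big)_+ .$$

Since $D_n\le\dim V_n\le D_m+D_n$, proposition 3.3 and the condition on the penalty give

$$E_x[U1_{\Omega_t}]\le\frac{4\sigma_1^2\Sigma}t,\qquad12\,G(V_n)^2\le\mathrm{pen}(m)+\mathrm{pen}(n)+12\,U\quad\text{for all }n. \tag{3.10}$$

On $\Omega_t$ we have $\gamma_t(\hat b)+\mathrm{pen}(\hat m)\le\gamma_t(f)+\mathrm{pen}(m)$. By (3.5), this reads

$$\|\hat b-b_K\|_t^2\le\|f-b_K\|_t^2+2\nu_t(\hat b-f)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

As $\hat b-f\in V_{\hat m}$, we obtain from (3.8)

$$\begin{aligned}2\nu_t(\hat b-f)&\le12\,G(V_{\hat m})^2+\tfrac1{12}\|\hat b-f\|_\mu^2\\&\le12\,G(V_{\hat m})^2+\tfrac13\|\hat b-b_K\|_t^2+\tfrac13\|f-b_K\|_t^2 .\end{aligned}$$

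Combine the last two displays with (3.10), and apply (3.8) to $f-b_K$. On $\Omega_t$, this gives

$$\begin{aligned}\|\hat b-b_K\|_t^2&\le2\|f-b_K\|_t^2+3\,\mathrm{pen}(m)+18\,U\\&\le3\|f-b_K\|_\mu^2+3\,\mathrm{pen}(m)+18\,U.\end{aligned}$$

By (3.10), $E_x[\|\hat b-b_K\|_t^2\,1_{\Omega_t}]$ is thus bounded by the right-hand side of (3.6).

*The risk on $\Omega_t^c$.* Let $(\varphi_i)$ be an orthonormal basis of $S_t$ in $L^2(K,dx)$, and put $H=(\sum_i\nu_t(\varphi_i)^2)^{1/2}$. By (3.9),

$$\|H\|_{L^8}^2\le\sum_i\|\nu_t(\varphi_i)\|_{L^8}^2\le CD_t/t\le C.$$

On $A_t$ we have $\gamma_t(\hat b)\le\gamma_t(0)=0$ and $\|\hat b\|\le t^{1/4}\|\hat b\|_t$. Since $\|b_K\|_t\le b_0$, (3.5) yields

$$\|\hat b-b_K\|_t^2-b_0^2\le2\nu_t(\hat b)\le2H\|\hat b\|\le2t^{1/4}H\,\big(\|\hat b-b_K\|_t+b_0\big).$$

Hence $\|\hat b-b_K\|_t\le b_0+2t^{1/4}H$. This also holds on $A_t^c$, where $\hat b=0$. By Hölder's inequality and (3.9),

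$$E_x\big[\|\hat b-b_K\|_t^2\,1_{\Omega_t^c}\big]\le\|b_0+2t^{1/4}H\|_{L^8}^2\;P_x(\Omega_t^c)^{3/4}\le Ct^{1/2}t^{-3/2}=\frac Ct .$$

Adding the two contributions proves (3.6). ∎

## 4 Probabilistic tools

We use the Burkholder–Davis–Gundy (BDG) inequality and the basic properties of local time, as in Revuz and Yor (1999), sections IV.4 and VI.1.

### 4.1 Moments

The generator of $X$ maps $u^{2k}$ to $ku^{2k-2}\big(2ub(u)+(2k-1)\sigma^2(u)\big)$. For $k=3$ this is at most $C-\delta u^4$, where $\delta=3(2\gamma-5\sigma_1^2)>0$. For $k=4$ it is at most $Cu^6$. By linear growth, the stochastic integrals in Itô's formula for these powers are martingales. Therefore, for all $s\ge0$,

$$E_xX_s^6+\delta\,E_x\int_0^sX_r^4\,dr\le x^6+Cs,\qquad E_xX_s^8\le x^8+C\int_0^sE_xX_r^6\,dr.$$

Since $t\ge1$, it follows that

$$E_x\int_0^tX_s^4\,ds\le Ct,\qquad E_xX_t^8\le Ct^2. \tag{4.11}$$

### 4.2 The occupation density

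Let $L_t^y$ be the semimartingale local time of $X$, and put

$$\ell_t(y)=\frac{L_t^y}{t\sigma^2(y)},\qquad R(y)=\frac{\ell_t(y)}{p(y)}-1 .$$

By the occupation time formula, almost surely, for all Borel functions $g\ge0$,

$$\frac1t\int_0^tg(X_s)\,ds=\int g(y)\,\ell_t(y)\,dy. \tag{4.12}$$

We take the version of $L_t^y$ that is càdlàg in $y$. Its jump at $y$ is $2\int_0^t1_{\{X_s=y\}}b(X_s)\,ds$, which vanishes by (4.12). So $\ell_t$ and $R$ are continuous.

**Proposition 4.1** *Grant assumption 2.1 and let $t\ge1$. For all $y\in K$ and $h\in L^2(K,dx)$,*

$$\|R(y)\|_{L^4}\le Ct^{-1/2},\qquad\|\nu_t(h)\|_{L^8}\le Ct^{-1/2}\|h\|.$$

**Proof** Put

$$g_y(u)=\frac{1_{\{u>y\}}-F(u)}{q(u)},\qquad u\in\mathbb R.$$

By (2.3) and (2.4), $|g_y(u)|\le C(1+|u|)$. The function $g_y$ is left-continuous and locally of bounded variation. By (2.2), its derivative is the measure

$$dg_y=\frac{\delta_y}{q(y)}-\frac2{\sigma^2}\,(1+bg_y)\,du .$$

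The Itô–Tanaka formula states that

$$\int_x^{X_t}g_y(u)\,du=\int_0^tg_y(X_s)\,dX_s+\frac12\int L_t^u\,dg_y(u).$$

By (4.12), the last term equals $t\ell_t(y)/p(y)-t-\int_0^t(bg_y)(X_s)\,ds$. The drift terms cancel, and we are left with

$$tR(y)=\int_x^{X_t}g_y(u)\,du-\int_0^t(g_y\sigma)(X_s)\,dW_s. \tag{4.13}$$

The BDG and Cauchy–Schwarz inequalities, followed by (4.11), give

$$E_x|tR(y)|^4\le C\,E_x(1+X_t^8)+Ct\,E_x\int_0^t(1+X_s^4)\,ds\le Ct^2 .$$

This is the first bound. It implies $\|\ell_t(y)\|_{L^4}\le C$ for $y\in K$. Hence, by BDG, (4.12) and Minkowski's inequality,

$$\|\nu_t(h)\|_{L^8}^2\le\frac Ct\,\Big\|\int_Kh^2(y)\,\ell_t(y)\,dy\Big\|_{L^4}\le\frac Ct\,\|h\|^2 .\qquad∎$$

## 5 Control of $\Omega_t$

**Proposition 5.1** *Grant assumption 2.1 and let $t\ge1$. Then $P_x(\Omega_t^c)\le Ct^{-2}$.*

**Proof** For $0\le y<z\le1$ we have $g_y-g_z=1_{(y,z]}/q$. Thus (4.13), (2.4) and proposition 4.1 give

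$$\|R(y)-R(z)\|_{L^4}\le\frac{C(z-y)}t+\|\nu_t(1_{(y,z]}/q)\|_{L^4}\le C\sqrt{\frac{z-y}t}.$$

We conclude as in Kolmogorov's continuity criterion. Let $\Delta_k$ be the largest of the $2^k$ absolute increments of $R$ between neighbouring points of $2^{-k}\mathbb Z\cap K$. Bounding the maximum by the sum, we get $E_x\Delta_k^4\le C2^{-k}t^{-2}$. Binary expansion and continuity give $\sup_K|R|\le|R(0)|+\sum_{k\ge0}\Delta_k$. Therefore

$$\Big\|\sup_K|R|\Big\|_{L^4}\le Ct^{-1/2}\Big(1+\sum_{k\ge0}2^{-k/4}\Big)\le Ct^{-1/2}.$$

By (4.12), property (3.8) is equivalent to $\sup_K|R|\le1/2$. By Markov's inequality, it fails with probability at most $Ct^{-2}$.

It remains to account for $A_t$. By (2.4), $p_0:=\min_Kp\ge1/C$. If $t\ge4/p_0^2$, then (3.8) implies $\|h\|_t^2\ge\frac12p_0\|h\|^2\ge t^{-1/2}\|h\|^2$, so that $A_t$ occurs. If $t<4/p_0^2$, the proposition holds trivially with the constant $16/p_0^4$. ∎

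## 6 Proof of proposition 3.3

Let $\psi_1,\dots,\psi_d$ be a basis of $V$ which is orthonormal for $\|\cdot\|_\mu$, and put $Z_i=\sqrt t\,\nu_t(\psi_i)/\sigma_1$. Then $G(V)^2=\sigma_1^2|Z|^2/t$.

Fix $a\in\mathbb R^d$, let $h=\sum_ia_i\psi_i$, and consider the continuous local martingale

$$N_s=\frac1{\sigma_1\sqrt t}\int_0^s(h\sigma)(X_r)\,dW_r .$$

We have $N_t=a\cdot Z$, and on $\Omega_t$ we have $\langle N\rangle_t\le\|h\|_t^2\le\frac32|a|^2$. Since $\exp(N-\frac12\langle N\rangle)$ is a positive supermartingale starting from $1$,

$$E_x\big[1_{\Omega_t}e^{a\cdot Z}\big]\le e^{3|a|^2/4}.$$

Integrate both sides against $\pi^{-d/2}e^{-|a|^2}da$. By Tonelli's theorem,

$$E_x\big[1_{\Omega_t}e^{|Z|^2/4}\big]\le2^d .$$

Finally, $u_+\le4e^{u/4}$ for all real $u$, and $\log2\le3/4$. Hence

$$E_x\big[1_{\Omega_t}(|Z|^2-7d)_+\big]\le4\cdot2^de^{-7d/4}\le4e^{-d}.$$

Multiplying by $\sigma_1^2/t$ gives the proposition. ∎
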